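\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\Z{{\mathbb Z}}
\def\N{{\mathcal N}}
\def\one{{\mathbf 1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Ent}{Ent}

\title{Ratio limits for cluster size distributions of\\ discrete Gaussian-related random fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cheng and Ginos expressed the size law of a typical finite excursion cluster of a stationary lattice field as a normalized sum over exponentially many shapes. We study this law at large sizes. Let $d\ge2$, and let the field be a pointwise function of a stationary vector-valued Gaussian field on $\Z^d$ whose spectral density is bounded above and away from zero. At every nontrivial threshold $u$, percolating or not, the ratio of the probabilities of sizes $k+1$ and $k$ converges to a limit $e^{-\zeta(u)}\in(0,1]$. The limit is the same for root, site and peak sampling. No Markov property, positive association or absolute summability of the covariance is assumed. When $\zeta(u)>0$, the largest cluster rooted in a window obeys a discrete Gumbel approximation. For real Gaussian fields in this class, $\zeta(u)=I_\infty u^2+O(\log u)$, and the logarithmic limits in size and in threshold commute. The ratio limit can fail for $d=1$. Finally, for Moore connectivity in $d\ge2$ and real Gaussian fields satisfying only the lower spectral bound, the size law decays exponentially at some threshold if and only if the spectral measure has a bounded density.
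\end{abstract}

\section{Introduction}

Thresholded random fields are a standard model for the spatial extent of signals and anomalies, and cluster size is a standard test statistic in brain imaging \cite{Friston}. Let $X=\{X_t:t\in\Z^d\}$ be a stationary real field and let $u\in\R$. Under nearest-neighbor or Moore connectivity, the excursion set $\{t:X_t>u\}$ splits into clusters. We write $S_u$ for the size of a typical finite cluster, each cluster being counted once. The significance of a large observed cluster depends on $\P(S_u=k)$ for large $k$.

The main theorem of Cheng and Ginos \cite[Theorem 2.2 and Remark 2.3]{CG} is the exact formula
\begin{equation}\label{eq:CG}
\P(S_u=k)=\frac{w_k}{\rho_u},\qquad
w_k=\sum_{D\in\mathcal C_k^{\rm root}}\P\bigl(X_D>u,\ X_{\N(D)}\le u\bigr),\qquad
\rho_u=\sum_{j\ge1}w_j,
\end{equation}
valid whenever $\rho_u>0$. Here $\mathcal C_k^{\rm root}$ consists of the connected sets of $k$ sites whose root, the lexicographically least site, is the origin $o$, and $\N(D)$ is the exterior neighbor set of $D$. For $d\ge2$ the number of terms grows exponentially, and the planar examples of \cite{CG} evaluate the sum only for $k\le6$. For large $k$ that paper gives upper bounds, which in the Gaussian case need a high threshold and an absolutely summable covariance \cite[Theorem 5.2 and Corollary 5.3]{CG}. It also finds the Gaussian logarithmic rate as $u\to\infty$ with $k$ fixed, and notes that further uniform estimates would be needed to exchange the two limits \cite[Theorem 5.5 and Remark 5.9]{CG}.

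More is known for independent percolation. Kunz and Souillard \cite{KS} showed by concatenating clusters that $w_k^{1/k}$ converges. Madras \cite{Madras}, following Kesten's work on self-avoiding walks \cite{Kesten}, proved the stronger statement that $w_{k+1}/w_k$ converges; his axiomatic setting is revisited in \cite{Ratio}. The closest result for dependent fields is due to van der Hofstad and Kager \cite[Corollary 1.10]{HK}. They prove the ratio limit under three hypotheses: a uniform finite-energy bound, a Markov property across occupied boundaries, and the convergence of $w_k^{1/k}$. The Gumbel laws for maximal clusters of dependent fields in \cite{HR,HK} also use exponential mixing and a second moment condition. These results do not cover general Gaussian excursions. Their indicator fields need not be Markov, and the shape events in \eqref{eq:CG} are neither monotone nor independent, so the usual concatenation argument does not apply.

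In one dimension the question is one of persistence. Feldheim, Feldheim and Mukherjee \cite{FFM} prove that the persistence exponent of a stationary Gaussian sequence exists if the spectral measure has a positive density at the origin. They also show that boundedness of the spectral density does not suffice. We find that in higher dimensions no regularity of the spectral density is needed, only the following two-sided bound.

\begin{assumption}[Two-sided spectral bound]\label{ass}
The field is $X_t=\Psi(G_t)$, where $\Psi:\R^p\to\R$ is Borel and $G$ is a centered stationary $\R^p$-valued Gaussian field. There are $0<a\le b<\infty$ such that, for all finitely supported $v:\Z^d\to\R^p$,
\begin{equation}\label{eq:spec}
a\sum_t|v_t|^2\le\Var\Bigl(\sum_tv_t\cdot G_t\Bigr)\le b\sum_t|v_t|^2 .
\end{equation}
The threshold satisfies $0<\P(X_o>u)<1$.
\end{assumption}

For $p=1$, condition \eqref{eq:spec} says that $\Cov(G_o,G_h)=(2\pi)^{-d}\int_{[-\pi,\pi]^d}e^{ih\cdot\lambda}f(\lambda)\,d\lambda$ with $a\le f\le b$. The class contains every field simulated in \cite{CG}, and the $\chi^2$, $t$ and $F$ fields built from them. We prove the following.

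\begin{enumerate}[label=(\roman*)]
\item Under Assumption~\ref{ass} with $d\ge2$, there is $\zeta(u)\in[0,\infty)$ such that
\[
\frac{\P(S_u=k+1)}{\P(S_u=k)}\longrightarrow e^{-\zeta(u)},
\]
and the site and peak laws have the same limit (Theorem~\ref{thm:main}). None of the three hypotheses of \cite{HK} is assumed. When $\zeta(u)>0$, this gives an asymptotic equivalent for the remainder of the series $\rho_u$ in \eqref{eq:CG} (Corollary~\ref{cor:tail}).
\item In the same setting, if $\zeta(u)>0$, the largest cluster rooted in a large window has an approximately discrete Gumbel law (Theorem~\ref{thm:max}).
\item For real Gaussian fields satisfying \eqref{eq:spec}, the high-threshold asymptotics of \cite{CG} hold uniformly in $k$. For $d\ge2$ the two limits commute, and $\zeta(u)$ is determined up to $O(\log u)$ (Theorem~\ref{thm:high}). For $d=1$, even the convergence of $w_k^{1/k}$ can fail (Example~\ref{ex:d1}).
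\item For $d\ge2$, Moore connectivity and real Gaussian fields satisfying the lower bound in \eqref{eq:spec}, the upper bound is necessary and sufficient for exponential decay at some threshold (Corollary~\ref{cor:iff}).
\end{enumerate}

Two ingredients lead to (i). The first is a packing inequality, proved by scattering many clusters at random with low density and joining them by a sparse grid. The second is a new exact representation of the law \eqref{eq:CG} through a mixture of binomial laws, which takes the place of the Markov property.

Section~\ref{sec:root} contains these ingredients and the ratio limit theorem. Section~\ref{sec:max} treats the largest cluster, Section~\ref{sec:gauss} treats real Gaussian fields, and Section~\ref{sec:disc} lists what remains open. The longer proofs are collected in the Appendix.

\section{The root cluster size distribution at large sizes}\label{sec:root}

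Throughout this section $d\ge2$ and Assumption~\ref{ass} holds. Positive constants $c,C$ may change from line to line. They depend only on the lattice, the field and $u$, unless stated otherwise.

\subsection{General $d$-dimensional formulation}

Two sites are nearest neighbors if their Euclidean distance is one, and Moore neighbors if their $\ell^\infty$ distance is one. Fix either rule, and put $\Delta=|\N(o)|$ and $\bar D=D\cup\N(D)$, so that $|\bar D|\le(\Delta+1)|D|$. Call $t$ \emph{open} if $X_t>u$ and \emph{closed} otherwise. Let $C_u(t)$ be the open cluster of $t$, empty if $t$ is closed. For any finite nonempty $D$, connected or not, set
\[
P(D)=\P\bigl(X_D>u,\ X_{\N(D)}\le u\bigr),
\]
where the inequalities are read sitewise.

Let $\mathcal C_k^{\rm site}$ be the family of connected $k$-sets containing $o$, and let $A^{\rm peak}=\{X_o>u,\ X_o\ge\max_{s\in\N(o)}X_s\}$. The site and peak weights are
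\[
w_k^{\rm site}=\P(|C_u(o)|=k)=\sum_{D\in\mathcal C_k^{\rm site}}P(D),\qquad
w_k^{\rm peak}=\P(A^{\rm peak},\ |C_u(o)|=k).
\]
Normalizing them gives the laws of $S_u^{\rm site}$ and $S_u^{\rm peak}$. Like $S_u$, these are always laws among finite clusters. We use the elementary facts \cite[Sections 2.4 and 5]{CG}
\begin{equation}\label{eq:basic}
w_k\le w_k^{\rm peak}\le w_k^{\rm site}=kw_k,\qquad |\mathcal C_k^{\rm site}|\le\Delta^{2k}.
\end{equation}

By rescaling $G$ and $\Psi$ we may take $a=1$. Then $\Cov(G_s,G_t)-\one_{\{s=t\}}I_p$ is a covariance, so we may write
\begin{equation}\label{eq:YZ}
G=Y+Z,
\end{equation}
where the $Z_t$ are i.i.d.\ $N(0,I_p)$ and $Y$ is an independent centered stationary Gaussian field. The covariance operator $K$ of $Y$ on $\ell^2(\Z^d;\R^p)$ commutes with translations and has norm at most $b$. Put
\[
\pi_1(y)=\P(\Psi(y+Z_o)>u),\qquad \pi_0=1-\pi_1,\qquad \pi_*=\min(\pi_0,\pi_1).
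\]
Both $\{\Psi>u\}$ and $\{\Psi\le u\}$ meet some ball in positive Lebesgue measure, and hence
\begin{equation}\label{eq:pi}
\pi_*(y)\ge e^{-C(1+|y|^2)}.
\end{equation}
The sites are independent given $Y$. Thus $P(D)=\E W_D(Y)$, where
\[
W_D(y)=\prod_{t\in D}\pi_1(y_t)\prod_{t\in\N(D)}\pi_0(y_t).
\]

\begin{lemma}[Elementary bounds]\label{lem:elem}
For finite nonempty $D,D'$, one has $W_{D\cup D'}\ge W_DW_{D'}$ and $P(D)\ge e^{-C|D|}$. If $\xi$ is a centered Gaussian vector in $\R^m$ with covariance at most $bI$, and $\P(A)>0$, then
\begin{equation}\label{eq:moment}
\E e^{\|\xi\|^2/(4b)}\le2^{m/2},\qquad \E\bigl[\|\xi\|^2\mid A\bigr]\le4b\bigl(m-\log\P(A)\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Since $\N(D\cup D')\subset\N(D)\cup\N(D')$, every factor of $W_{D\cup D'}$ occurs in $W_DW_{D'}$, whose other factors are at most one. Next, $\log P(D)\ge\E\log W_D(Y)\ge-C|D|$ by Jensen's inequality and \eqref{eq:pi}. The first bound in \eqref{eq:moment} follows by diagonalizing the covariance. The second follows from it by Jensen's inequality under $\P(\cdot\mid A)$.
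\end{proof}

\subsection{A packing inequality}

For a finite nonempty $R\subset\Z^d$ and $1\le\ell\le k$, let $\mathcal D(R,k,\ell)$ be the family of sets $D\supset R$ with $|D|=k$ such that every connected component of $D$ meets $R$ and has at least $\ell$ sites. In particular, $\mathcal D(\{o\},k,k)=\mathcal C_k^{\rm site}$.

\begin{proposition}[Packing inequality]\label{prop:pack}
The limit $\zeta(u)=-\lim_{k\to\infty}k^{-1}\log w_k$ exists in $[0,\infty)$. Moreover, with $C$ independent of $R$, $k$ and $\ell$,
\begin{equation}\label{eq:pack}
\sum_{D\in\mathcal D(R,k,\ell)}P(D)\le\exp\bigl\{-\zeta(u)k+Ck\,\ell^{-1/(4d)}\bigr\}.
\end{equation}
\end{proposition}

On the exponential scale, several large clusters at prescribed positions are therefore no more likely than one cluster of the same total size, however close the positions are. The proof, in the Appendix, rests on the following lower bound for a union of possibly overlapping shapes. We write $\Sigma_{\bar D}$ for the covariance matrix of $G_{\bar D}$.

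\begin{lemma}[Gluing shapes]\label{lem:glue}
Let $D_0,\ldots,D_n$ be finite and nonempty. Let $\xi^0,\ldots,\xi^n$ be independent, with $\xi^j$ distributed as $G_{\bar D_j}$ given $\{X_{D_j}>u,\ X_{\N(D_j)}\le u\}$. Extend $\nu^j=\Sigma_{\bar D_j}^{-1}\xi^j$ by zero to $\Z^d$, and put
\[
\mathcal J=\sum_{j=0}^n\sum_{t\in\bar D_j}\Bigl|\sum_{1\le i\le n,\ i\ne j}(K\nu^i)_t\Bigr|^2 .
\]
Then $\E\|\nu^j\|^2\le\E\|\xi^j\|^2\le C|D_j|$, and
\[
\log P\Bigl(\bigcup_{j=0}^nD_j\Bigr)\ge\sum_{j=0}^n\log P(D_j)-C\Bigl(\sum_{j=0}^n|D_j|\Bigr)^{1/2}\bigl(|D_0|+\E\mathcal J\bigr)^{1/2}.
\]
\end{lemma}

\subsection{An exact binomial representation}

We now isolate fair coins in the field, in the spirit of the Bernoulli decompositions of \cite{AGKW}. The cubes $Q_z=z+\{-1,0,1\}^d$, $z\in3\Z^d$, tile the lattice. Call the points of $\mathbb L=3\Z^d\setminus\{o\}$ \emph{centers}, and call $Q_z\setminus\{z\}$ the \emph{shell} of $z$. A shell contains no center and contains all neighbors of $z$. It is connected because $d\ge2$.

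Given $(Y,Z)$, \emph{mark} the centers independently. An open center $z$ is marked with probability $\pi_*(Y_z)/\pi_1(Y_z)$, and a closed one with probability $\pi_*(Y_z)/\pi_0(Y_z)$. A \emph{switch} is a marked center whose shell is open. Let $\mathcal F$ be generated by $Y$, the values $(X_t)_{t\notin\mathbb L}$, all marks, and the states (open or closed) of the centers that are not switches. Note that $A^{\rm peak}\in\mathcal F$.

Let $U$ be the size of the cluster of $o$ after all switches are closed. Let $V$ be the number of switches whose shell lies in that cluster. Both are $\mathcal F$-measurable, and $V\le U$.

\begin{proposition}[Binomial representation]\label{prop:bin}
Given $\mathcal F$, on $\{U<\infty\}$ the variable $|C_u(o)|-U$ is binomial with parameters $V$ and $1/2$. Hence, for $A\in\mathcal F$ and $k\ge1$,
\begin{equation}\label{eq:bin}
\P(A,\ |C_u(o)|=k)=\E\Bigl[\one_A\,2^{-V}\binom{V}{k-U}\Bigr],\qquad
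\P(S_u=k)=\frac1{k\rho_u}\,\E\Bigl[2^{-V}\binom{V}{k-U}\Bigr],
\end{equation}
where the integrands vanish unless $0\le k-U\le V$.
\end{proposition}

\begin{proof}
Given $Y$, the events ``$z$ is marked and open'' and ``$z$ is marked and closed'' both have probability $\pi_*(Y_z)$, and different sites are independent. The set of switches is determined by the marks and $(X_t)_{t\notin\mathbb L}$. So, given $\mathcal F$, the states of the switches are independent fair coins. An open path through a switch can be rerouted inside its shell. Thus $C_u(o)$ consists of the $U$ sites above and the open ones among the $V$ switches. The second formula follows from the first, \eqref{eq:CG} and \eqref{eq:basic}.
\end{proof}

The next lemma is a pattern theorem. Its proof, in the Appendix, adapts the counting argument of \cite{Madras,HK} to the unbounded environment $Y$.

\begin{lemma}[Large clusters have many switches]\label{lem:many}
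There is $c_0>0$ such that, for all large $k$,
\[
\P(|C_u(o)|=k,\ V<c_0k)\le e^{-c_0k}\,w_k^{\rm site}.
\]
\end{lemma}

\subsection{The ratio limit theorem}

\begin{theorem}[Ratio limit for cluster size distributions]\label{thm:main}
Let $d\ge2$ and let Assumption~\ref{ass} hold, with either connectivity. Then there is $\zeta(u)\in[0,\infty)$ such that
\[
\lim_{k\to\infty}\frac{\P(S_u=k+1)}{\P(S_u=k)}
=\lim_{k\to\infty}\frac{\P(S_u^{\rm site}=k+1)}{\P(S_u^{\rm site}=k)}
=\lim_{k\to\infty}\frac{\P(S_u^{\rm peak}=k+1)}{\P(S_u^{\rm peak}=k)}
=e^{-\zeta(u)} .
\]
Moreover, $\P(S_u=k)\le\exp\{-\zeta(u)k+Ck^{1-1/(4d)}\}$ for every $k\ge1$.
\end{theorem}

\begin{proof}
Let $\zeta=\zeta(u)$ be given by Proposition~\ref{prop:pack}. The last assertion follows from \eqref{eq:pack} with $R=\{o\}$ and $\ell=k$.

As in the two-pattern theorem of \cite{HK}, we show that the proportion of open switches concentrates. Put $\vartheta=e^\zeta/(1+e^\zeta)$, fix $0<\varepsilon<1-\vartheta$, and define
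\[
\mathcal G_k=\{U\le k,\ V\ge c_0k,\ |k-U-\vartheta V|\le\varepsilon V\}\in\mathcal F .
\]
For $0\le j\le V$,
\[
e^{\zeta j}\,2^{-V}\binom Vj=\Bigl(\frac{1+e^\zeta}2\Bigr)^V\binom Vj\vartheta^j(1-\vartheta)^{V-j}.
\]
If $|j-\vartheta V|>\varepsilon V$, the binomial probability on the right is at most $2e^{-2\varepsilon^2V}$, by Hoeffding's inequality. Take $j=k-U$ and use Proposition~\ref{prop:bin} twice:
\begin{align*}
e^{\zeta k}\,\P(|C_u(o)|=k,\ V\ge c_0k,\ \mathcal G_k^c)
&\le2e^{-2\varepsilon^2c_0k}\,\E\Bigl[e^{\zeta U}\Bigl(\frac{1+e^\zeta}2\Bigr)^V;\ 1\le U\le k\Bigr]\\
&=2e^{-2\varepsilon^2c_0k}\,\E\bigl[e^{\zeta|C_u(o)|};\ 1\le U\le k\bigr].
\end{align*}
Since $|C_u(o)|\le2U$, the last expectation is at most $\sum_{j=1}^{2k}e^{\zeta j}w_j^{\rm site}=e^{o(k)}$. Combining this with Lemma~\ref{lem:many} and $w_k=e^{-\zeta k+o(k)}$ gives
\begin{equation}\label{eq:good}
\P(|C_u(o)|=k,\ \mathcal G_k^c)=o(w_k).
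\end{equation}

Let $A$ be either the sure event or $A^{\rm peak}$, and put $v_k=\P(A,\ |C_u(o)|=k)$. Then $v_k\ge w_k$ by \eqref{eq:basic}, so \eqref{eq:good} gives $\P(A\cap\mathcal G_k,\ |C_u(o)|=k)\sim v_k$. On $\mathcal G_k$, with $j=k-U$,
\[
\frac{\binom V{j+1}}{\binom Vj}=\frac{V-j}{j+1}\ge\frac{1-\vartheta-\varepsilon}{\vartheta+\varepsilon+1/(c_0k)},\qquad
\frac{\binom V{j-1}}{\binom Vj}=\frac{j}{V-j+1}\ge\frac{\vartheta-\varepsilon}{1-\vartheta+\varepsilon+1/(c_0k)} .
\]
Apply \eqref{eq:bin} to the event $A\cap\mathcal G_k$ at sizes $k-1$, $k$ and $k+1$. Letting $k\to\infty$ and then $\varepsilon\downarrow0$, we obtain
\[
\liminf_k\frac{v_{k+1}}{v_k}\ge\frac{1-\vartheta}\vartheta=e^{-\zeta},\qquad \liminf_k\frac{v_{k-1}}{v_k}\ge e^{\zeta}.
\]
So $v_{k+1}/v_k\to e^{-\zeta}$, which proves the site and peak limits. The root limit follows from $w_k=w_k^{\rm site}/k$.
\end{proof}

Both $\zeta(u)=0$ and $\zeta(u)>0$ occur. The first part of the next result, proved in the Appendix, uses the classical surface argument of \cite{KS,ADS}.

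\begin{proposition}[Sign of the rate]\label{prop:sign}
If $\P(|C_u(o)|=\infty)>0$, then $\zeta(u)=0$. On the other hand, there is $q_0>0$, depending only on $G$ and the lattice, such that $\zeta(u)>0$ whenever $\P(X_o>u)<q_0$.
\end{proposition}

Write $\tau_k=\sum_{j>k}w_j=\rho_u\P(S_u>k)$ for the remainder of the normalizing series.

\begin{corollary}[Asymptotics of the truncation error]\label{cor:tail}
If $\zeta(u)>0$, then, as $k\to\infty$,
\[
\tau_k\sim\frac{w_k}{e^{\zeta(u)}-1}\sim\frac{w_k^2}{w_{k-1}-w_k}\sim\frac{\P(|C_u(o)|>k)}{k+1},
\]
and $\P(S_u=k+j\mid S_u\ge k)\to(1-e^{-\zeta(u)})e^{-\zeta(u)j}$ for every $j\ge0$.
\end{corollary}

\begin{proof}
We have $w_{k+j}/w_k\to e^{-\zeta(u)j}$. For large $k$, this ratio is at most $e^{-\zeta(u)j/2}$ for all $j\ge0$. By Proposition~\ref{prop:sign}, $\P(|C_u(o)|>k)=\sum_{j\ge1}(k+j)w_{k+j}$. Dominated convergence gives all the claims.
\end{proof}

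The quantity $\P(|C_u(o)|>k)/(k+1)$ is the upper bound on $\tau_k$ behind the truncation certificate in \cite[Section 4.2]{CG}. The corollary shows that this bound is asymptotically exact.

\subsection{Examples}

\begin{example}[Squared-exponential covariance and related fields]
By Poisson summation, the covariance $e^{-\|h\|^2}$ has spectral density $\pi^{d/2}\sum_{n\in\Z^d}e^{-\|\lambda+2\pi n\|^2/4}$, which is continuous and positive. So Theorem~\ref{thm:main} applies to the planar example of \cite{CG} at every threshold. Taking the coordinates of $G$ to be independent copies of any field satisfying \eqref{eq:spec} gives $\chi^2$, $t$ and $F$ fields. Taking $\Psi(x)=|x|$ gives two-sided excursions.
\end{example}

\begin{example}[The lower bound cannot simply be deleted]
Let $Z$ be real Gaussian white noise, $G_t=(Z_{t+s})_{s\in\{o\}\cup\N(o)}$ and $X_t=Z_t-\max_{s\in\N(t)}Z_s$. At $u=0$, all of Assumption~\ref{ass} holds except the lower bound in \eqref{eq:spec}, and every cluster is a singleton.
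\end{example}

\section{The largest cluster in an observation window}\label{sec:max}

Corrections for searching over a window $\Lambda$ commonly treat the number of large clusters as Poisson \cite{Friston}. The next result justifies this at a fixed threshold. It extends the subcritical Gumbel laws of \cite{HR,HK} to our class, with the packing inequality in place of their second moment condition. Let $M(\Lambda)$ be the largest size of a cluster whose root lies in $\Lambda$, or zero if there is none.

\begin{theorem}[Discrete Gumbel approximation]\label{thm:max}
Let $d\ge2$, let Assumption~\ref{ass} hold, and suppose $\zeta=\zeta(u)>0$. Let $\Lambda_n$ be any finite sets with $|\Lambda_n|\to\infty$. Then
\begin{equation}\label{eq:poisson}
\sup_{k\ge0}\bigl|\P(M(\Lambda_n)\le k)-\exp\{-|\Lambda_n|\,\rho_u\,\P(S_u>k)\}\bigr|\to0 .
\end{equation}
Put $k_n=\min\{k\ge0:|\Lambda_n|\tau_k\le1\}$ and $\alpha_n=|\Lambda_n|\tau_{k_n}$. Then $k_n\sim\zeta^{-1}\log|\Lambda_n|$, $e^{-\zeta}+o(1)\le\alpha_n\le1$, and
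\begin{equation}\label{eq:gumbel}
\sup_{j\in\Z}\bigl|\P(M(\Lambda_n)\le k_n+j)-\exp\{-\alpha_ne^{-\zeta j}\}\bigr|\to0 .
\end{equation}
\end{theorem}

\section{Gaussian cluster tails and high thresholds}\label{sec:gauss}

In this section $X$ is itself a centered stationary real Gaussian field. The two theorems are proved in the Appendix.

\subsection{High-threshold large deviations, uniformly in the size}

Suppose $X$ satisfies \eqref{eq:spec}, with spectral density $f$. The quadratic programs of \cite[Section 5.2]{CG} are
\[
I_D=\min\bigl\{\tfrac12x^\top\Sigma_{\bar D}^{-1}x:\ x_D\ge1,\ x_{\N(D)}\le1\bigr\},\qquad I_k=\min_{D\in\mathcal C_k^{\rm root}}I_D .
\]
It is shown there that $-u^{-2}\log w_k(u)\to I_k$ for each fixed $k$. For a cube $D$, let $F_D(\lambda)=(2\pi)^{-d}|D|^{-1}|\sum_{t\in D}e^{it\cdot\lambda}|^2$ be its Fej\'er kernel, a probability density on $[-\pi,\pi]^d$.

\begin{theorem}[Exchange of the two limits]\label{thm:high}
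Let $X$ satisfy \eqref{eq:spec}.
\begin{enumerate}[label=(\roman*)]
\item For $d\ge1$ there is $C$, independent of $k\ge1$ and $u\ge2$, such that
\[
-Ck\log u\le\log w_k(u)+u^2I_k\le Ck .
\]
\item For $d\ge1$, if $\kappa>0$ and cubes $D_n$ satisfy $|D_n|\to\infty$ and $\int(f-\kappa)^2F_{D_n}\to0$, then $I_{D_n}/|D_n|\to1/(2\kappa)$.
\item For $d\ge2$, the limit $I_\infty=\lim_kI_k/k$ exists in $[1/(2b),\infty)$. As $u\to\infty$,
\[
\zeta(u)=I_\infty u^2+O(\log u),
\]
and $-(ku^2)^{-1}\log\P(S_u=k)\to I_\infty$ as $k,u\to\infty$ in any manner. If $f$ is continuous at $0$ and $f\le f(0)$, then $I_\infty=1/(2f(0))$.
\end{enumerate}
\end{theorem}

For a nonnegative summable covariance with sum $\kappa$, this gives $\zeta(u)=u^2/(2\kappa)+O(\log u)$. In that case the leading coefficient in the bound of \cite[Corollary 5.3]{CG} is optimal.

\begin{example}[Failure in one dimension]\label{ex:d1}
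This example uses the mechanism of \cite[Remark 1]{FFM}, a spectral density that oscillates at the origin. Let $d=1$ and $r_i=4^{-i^2}$ for $i\ge1$. Set $f=2$ on $\{r_{i+1}<|\lambda|\le r_i\}$ for even $i$, and $f=1$ elsewhere. Let $k_i=(r_ir_{i+1})^{-1/2}$. The Fej\'er kernel of an interval of $k_i$ sites has mass at most $C\{k_ir_{i+1}+(k_ir_i)^{-1}\}\to0$ outside the $i$th annulus.

Intervals are the only shapes, so part (ii) gives $I_{k_i}/k_i\to1/4$ along even $i$ and $I_{k_i}/k_i\to1/2$ along odd $i$. By part (i), $k^{-1}\log w_k(u)$ has no limit when $u$ is large, and hence neither has $w_{k+1}/w_k$. Thus Theorem~\ref{thm:main} is false for $d=1$.
\end{example}

\subsection{Unbounded spectral measures}

Now drop the upper bound in \eqref{eq:spec}. The next proof uses a Cameron--Martin shift, as is standard for strongly correlated fields; see, for example, \cite{MS}. Here the shift is a plane wave, so that no regularity of the spectral measure is needed.

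\begin{theorem}[Subexponential decay]\label{thm:unbdd}
Let $d\ge2$, and let $X$ satisfy the lower bound in \eqref{eq:spec}. Put $\mathbb T=[-\pi,\pi]^d$ for Moore connectivity and $\mathbb T=[-\pi/2,\pi/2]^d$ for nearest neighbors. Suppose the restriction to $\mathbb T$ of the spectral measure of $X$ does not have a bounded density. Then $k^{-1}\log\P(S_u=k)\to0$ for every $u\in\R$.
\end{theorem}

Together with Propositions~\ref{prop:pack} and~\ref{prop:sign}, this gives a criterion.

\begin{corollary}[Spectral criterion for exponential decay]\label{cor:iff}
Let $d\ge2$, use Moore connectivity, and let $X$ satisfy the lower bound in \eqref{eq:spec}. Then $-\lim_kk^{-1}\log\P(S_u=k)$ exists for every $u$. It is positive for all large $u$ if the spectral measure has a bounded density, and zero for all $u$ otherwise.
\end{corollary}

\begin{remark}
For nearest neighbors, some restriction on the frequencies is necessary. Let $X_t=Z_t+(-1)^{t_1+\cdots+t_d}\xi$, with $Z$ white noise and $\xi$ an independent standard normal variable. The spectral measure has an atom at $(\pi,\ldots,\pi)$. A connected set of $k\ge2$ sites contains at least $ck$ disjoint adjacent pairs, and $X_s+X_t=Z_s+Z_t$ on each. By \eqref{eq:basic}, $w_k$ decays exponentially when $u$ is large.
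\end{remark}

\section{Discussion}\label{sec:disc}

Formula \eqref{eq:CG} holds for general stationary fields, but direct evaluation reaches only small sizes. Under Assumption~\ref{ass} with $d\ge2$, the single number $\zeta(u)$ governs consecutive probabilities at large sizes for all three sampling rules. When it is positive, it also governs the truncation error and the fluctuations of the largest cluster. The examples show that such conclusions cannot hold in the full generality of \eqref{eq:CG}.

Several questions are not settled here. We obtain neither a rate of convergence in Theorem~\ref{thm:main} nor the subexponential prefactor of $\P(S_u=k)$. We do not prove that $\zeta(u)>0$ at every level above the percolation threshold. For unbounded spectral measures, including that of the Gaussian free field, Theorem~\ref{thm:unbdd} gives the logarithmic rate but not the ratio limit. For nearest neighbors, the existence of the rate remains open when the spectral measure is unbounded only outside $[-\pi/2,\pi/2]^d$.

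\appendix
\section*{Appendix: Proofs}

We take $a=1$ and use \eqref{eq:YZ}, except in the proof of Theorem~\ref{thm:high}. The norm $\|\cdot\|$ of a vector is its $\ell^2$ norm. For $L\ge2$, define the grid
\[
\mathbb H_L=\{t\in\Z^d:t_i\in L\Z\text{ for some }i\}.
\]
Under either connectivity, the components of its complement are cubes of $(L-1)^d$ sites. For $d\ge2$, its intersection with any box containing $o$ is connected: each slice $\{t_i=jL\}$ is connected and meets a slice $\{t_{i'}=0\}$ with $i'\ne i$.

\subsection*{Proof of Lemma~\ref{lem:glue}}

The moment bounds follow from $\Sigma_{\bar D_j}\ge I$ and Lemma~\ref{lem:elem}.

Give each shape its own noise. Let $Z^0,\ldots,Z^n$ be independent copies of $Z$, independent of $Y$, and let
\[
\widetilde G=(Y_t+Z_t^j)_{0\le j\le n,\ t\in\bar D_j}.
\]
Its covariance matrix $\Sigma$ satisfies $\Sigma\ge I$, even if the shapes overlap. Let $\Sigma_*$ be the block diagonal part of $\Sigma$, whose blocks are the $\Sigma_{\bar D_j}$. The off-diagonal blocks of $\Sigma$ are submatrices of $K$. Let $\mathcal B$ be the product set on which the $j$th block satisfies the constraints defining $P(D_j)$, for every $j$.

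Write $\varphi_\Sigma$ for the $N(0,\Sigma)$ density. The vector $\xi=(\xi^0,\ldots,\xi^n)$ has density $\one_{\mathcal B}\varphi_{\Sigma_*}/\prod_jP(D_j)$. By Lemma~\ref{lem:elem},
\begin{equation}\label{eq:LR}
P\Bigl(\bigcup_jD_j\Bigr)\ge\E\prod_jW_{D_j}(Y)=\P(\widetilde G\in\mathcal B)=\prod_jP(D_j)\cdot\E\,\frac{\varphi_\Sigma(\xi)}{\varphi_{\Sigma_*}(\xi)} .
\end{equation}
Fischer's inequality gives $\det\Sigma\le\det\Sigma_*$. With $\nu=\Sigma_*^{-1}\xi$, it follows that
\[
2\log\frac{\varphi_\Sigma(\xi)}{\varphi_{\Sigma_*}(\xi)}\ge\xi^\top(\Sigma_*^{-1}-\Sigma^{-1})\xi=\xi^\top\Sigma^{-1}(\Sigma-\Sigma_*)\nu .
\]
Write $\nu=\nu'+\nu''$, where $\nu'$ keeps block $0$ and $\nu''$ keeps the other blocks. Then
\[
\|\Sigma^{-1}(\Sigma-\Sigma_*)\nu'\|=\|\nu'-\Sigma^{-1}\Sigma_*\nu'\|\le2\|\xi^0\|,\qquad
\|\Sigma^{-1}(\Sigma-\Sigma_*)\nu''\|\le\|(\Sigma-\Sigma_*)\nu''\|=\mathcal J^{1/2}.
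\]
So the log-likelihood ratio is at least $-\frac12\|\xi\|(2\|\xi^0\|+\mathcal J^{1/2})$. Apply Jensen's inequality in \eqref{eq:LR}, then the Cauchy--Schwarz inequality and the moment bounds. \qed

\subsection*{Proof of Proposition~\ref{prop:pack}}

Assume $\mathcal D=\mathcal D(R,k,\ell)$ is nonempty, and put $\sigma=\sum_{D\in\mathcal D}P(D)$. The event defining $P(D)$ forces $D=\bigcup_{t\in R}C_u(t)$. These events are therefore disjoint, and $0<\sigma\le1$. We prove
\begin{equation}\label{eq:goal}
\liminf_{N\to\infty}\frac1N\log w_N\ge\frac1k\log\sigma-C\ell^{-1/(4d)} .
\end{equation}
This suffices. Taking $R=\{o\}$ and $\ell=k$, so that $\sigma=kw_k$, and letting $k\to\infty$ shows that the limit exists. It is finite because $w_N\ge e^{-CN}$ by Lemma~\ref{lem:elem}. Then \eqref{eq:goal} becomes \eqref{eq:pack}. The same lower bound gives \eqref{eq:goal} for bounded $\ell$, so we may assume that $\ell$ exceeds a suitable constant.

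\medskip\noindent\emph{Step 1: a random shape with exactly $N$ sites.}
Put $L=\lfloor\ell^{1/d}\rfloor$ and $\delta=L^{-1/2}$. Choose an integer $r$ with $\bar D\subset[-r,r]^d$ for all $D\in\mathcal D$. From now on $N$ is large in terms of $R,k,\ell$, while the constants $C$ do not depend on these. Let
\[
M=\lceil(N/\delta)^{1/d}\rceil,\qquad B=\{0,\ldots,M-1\}^d,\qquad B^+=\{-r,\ldots,M+r\}^d,\qquad H=\mathbb H_L\cap B^+ .
\]
Then $N/\delta\le|B|\le|B^+|\le2N/\delta$ and $|H|\le C|B^+|/L\le C\delta N\le N/2$. Set $n=\lfloor(N-|H|)/k\rfloor$.

Let $D_1',\ldots,D_n'$ have the law $P(D)/\sigma$ on $\mathcal D$, and let $x_1,\ldots,x_n$ be uniform on $B$, all independent. Put $D_j=x_j+D_j'$, so that $\bar D_j\subset B^+$. Each component of $D_j$ has more than $(L-1)^d$ sites and hence meets $H$. So $H\cup D_1\cup\cdots\cup D_n$ is connected. It has $N-m$ sites for some random $m\ge0$. Define
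\[
T=\{-(r+i)e_1:1\le i\le m\},\qquad D_0=H\cup T,\qquad D_*=\bigcup_{j=0}^nD_j .
\]
The segment $T$ lies outside $B^+$ and is attached to $-re_1\in H$. Hence $D_*\in\mathcal C_N^{\rm site}$. Also $\sum_{j=0}^n|D_j|\le2N$.

For $j\ge1$ and every site $t$,
\begin{equation}\label{eq:hit}
\P(t\in\bar D_j)\le(\Delta+1)k/|B| .
\end{equation}
The set $H_j=H\cup\bigcup_{i\ge1,\,i\ne j}D_i$ is independent of $D_j$ and has at most $N$ sites. Therefore
\begin{equation}\label{eq:overlap}
\E|\bar D_j\cap H_j|\le C\delta k .
\end{equation}
Since $m\le k+\sum_{j\ge1}|D_j\cap H_j|$, we get $\E|D_0|\le C\delta N$.

\medskip\noindent\emph{Step 2: the interaction is small.}
Given all shapes and positions, sample the vectors $\xi^j$ of Lemma~\ref{lem:glue}. The pairs $(D_j,\nu^j)$, $j\ge1$, are then i.i.d. By stationarity we may write $\nu^j=\widetilde\nu^j(\cdot-x_j)$, with $\widetilde\nu^j$ independent of $x_j$. The vector $\widetilde\nu^j$ is supported on at most $Ck$ sites and $\E\|\widetilde\nu^j\|^2\le Ck$, so $\E\|\widetilde\nu^j\|_{\ell^1}\le Ck$. Averaging over $x_1$ gives
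\[
\E|(K\nu^1)_t|^2\le\frac{\E\|K\widetilde\nu^1\|^2}{|B|}\le\frac{Ck}{|B|}\qquad\text{for every }t.
\]
Moreover, $\E\nu^1$ is the convolution of $\E\widetilde\nu^1$ with $\one_B/|B|$, so Young's inequality gives $\|\E\nu^1\|\le Ck|B|^{-1/2}$. Thus $g=nK\,\E\nu^1$ satisfies $\|g\|^2\le CN^2/|B|\le C\delta N$. Splitting into variance and squared mean, for every $J\subset\{1,\ldots,n\}$ we have
\begin{equation}\label{eq:field}
\E\Bigl|\sum_{i\in J}(K\nu^i)_t\Bigr|^2\le C\delta+|g_t|^2 .
\end{equation}

For $j\ge1$, the inner sum in the $j$th term of $\mathcal J$ is independent of $D_j$. By \eqref{eq:hit} and \eqref{eq:field}, that term has mean at most $C\delta k+Ck\|g\|^2/|B|\le C\delta k$. For $j=0$, the bound $m\le N$ shows that $\bar D_0$ lies in a deterministic set of at most $CN$ sites. Summing \eqref{eq:field} over this set bounds the mean of that term by $C\delta N$. Hence $\E\mathcal J\le C\delta N$.

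Apply Lemma~\ref{lem:glue} given the shapes and positions, and take expectations. The bound $\log P(D_0)\ge-C|D_0|$ and the concavity of the square root give
\begin{equation}\label{eq:energy}
\E\log P(D_*)\ge n\,\E\log P(D_1')-C\sqrt\delta\,N .
\end{equation}

\medskip\noindent\emph{Step 3: little entropy is lost.}
Let $\Ent$ denote Shannon entropy. For $j\ge1$, explore $D_j$ starting from $x_j+R$. At each step, examine the lexicographically least unexamined exterior neighbor of the part of $D_j$ found so far. Record $1$ if this site lies in $D_*\setminus D_j$, and $0$ otherwise. The site belongs to $D_j$ exactly when it lies in $D_*$ and its record is $0$. Every component of $D_j$ meets $x_j+R$, so $D_*$, $x_j$ and the record determine $D_j$.

Only sites of $\bar D_j$ are examined, and we pad the record with zeros to length $(\Delta+1)k$. Since $T\cap\bar D_j=\varnothing$, the expected number of ones is at most $C\delta k$ by \eqref{eq:overlap}. A bit with mean $q$ has entropy at most $2\sqrt q$. By subadditivity and concavity, the record has entropy at most $Ck\sqrt\delta$. Hence $\Ent(D_j'\mid D_*,x_j)\le Ck\sqrt\delta$.

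Given $x=(x_1,\ldots,x_n)$, the set $D_*$ is a function of $(D_1',\ldots,D_n')$. Consequently,
\begin{equation}\label{eq:entropy}
\Ent(D_*)\ge\Ent(D_*\mid x)=n\Ent(D_1')-\Ent(D_1',\ldots,D_n'\mid D_*,x)\ge n\Ent(D_1')-C\sqrt\delta\,N .
\end{equation}

\medskip\noindent\emph{Step 4: conclusion.}
Let $q_*$ be the probability mass function of $D_*$. Then $Nw_N=\sum_{D\in\mathcal C_N^{\rm site}}P(D)\ge\E[P(D_*)/q_*(D_*)]$. Also $\E\log P(D_1')+\Ent(D_1')=\log\sigma$. Jensen's inequality, \eqref{eq:energy} and \eqref{eq:entropy} give
\[
\log(Nw_N)\ge\E\log P(D_*)+\Ent(D_*)\ge n\log\sigma-C\sqrt\delta\,N .
\]
Since $\log\sigma\le0$, $n\le N/k$ and $\sqrt\delta\le C\ell^{-1/(4d)}$, this proves \eqref{eq:goal}. \qed

\subsection*{Proof of Lemma~\ref{lem:many}}

For $D\in\mathcal C_k^{\rm site}$, let $\mathbb L(D)$ be the set of centers $z$ with $Q_z\cap D\ne\varnothing$. It has between $3^{-d}k-1$ and $k$ elements. Put $\widetilde D=\bigcup_{z\in\mathbb L(D)}\bar Q_z$, which has at most $5^dk$ sites, and
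\[
\Omega_k=\Bigl\{\sum_{t\in\widetilde D}|Y_t|^2\le C_1k\ \text{ for all }D\in\mathcal C_k^{\rm site}\Bigr\}.
\]
By \eqref{eq:basic} and \eqref{eq:moment}, $\P(\Omega_k^c)\le\Delta^{2k}2^{5^dpk/2}e^{-C_1k/(4b)}$. Since $w_k^{\rm site}\ge e^{-Ck}$, we can fix $C_1$ so that $\P(\Omega_k^c)\le e^{-k}w_k^{\rm site}$.

Call a center $z$ \emph{tame} if $|Y_t|^2\le C_2$ on $\bar Q_z$. A site lies in at most $2^d$ of the sets $\bar Q_z$. So, on $\Omega_k$, at most $2^dC_1k/C_2$ elements of $\mathbb L(D)$ fail to be tame. Fix $C_2$ so large that, on $\Omega_k$ and for large $k$, every $\mathbb L(D)$ has at least $c_1k$ tame elements, where $c_1=3^{-d}/2$. By \eqref{eq:pi}, there is $\eta>0$ such that $W_{Q_z}(Y)\ge\eta$ and $\pi_*(Y_z)\ge\eta$ for all tame $z$.

Let $r=\lfloor\varepsilon k\rfloor$, with $0<\varepsilon\le c_1$ chosen below. Let $\mathcal B$ be the $Y$-measurable family of those $D\in\mathcal C_k^{\rm site}$ that contain fewer than $r$ whole cubes $Q_z$ with $z$ tame. Work on $\Omega_k$. For $D\in\mathcal B$, choose a set $J$ of $r$ tame elements of $\mathbb L(D)$. There are at least $(c_1/\varepsilon)^r$ choices. The set $D'=D\cup\bigcup_{z\in J}Q_z$ is connected, contains $o$, and has between $k$ and $2k$ sites. By Lemma~\ref{lem:elem}, $W_{D'}(Y)\ge\eta^rW_D(Y)$.

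The cubes are disjoint, so $D'$ contains fewer than $2r$ whole tame cubes. Given $D'$, there are thus at most $4^r$ possibilities for $J$, and then at most $2^{3^dr}$ for $D$. Summing over pairs $(D,J)$ gives, on $\Omega_k$,
\[
\sum_{D\in\mathcal B}W_D(Y)\le\Bigl(\frac{4\cdot2^{3^d}\varepsilon}{c_1\eta}\Bigr)^r\ \sum_{j=k}^{2k}\P(|C_u(o)|=j\mid Y).
\]
Fix $\varepsilon$ so that the bracket is at most $e^{-1}$. By Proposition~\ref{prop:pack} and $\zeta(u)\ge0$, we have $\sum_{j=k}^{2k}w_j^{\rm site}\le e^{o(k)}w_k^{\rm site}$. Hence
\[
\P(\Omega_k,\ C_u(o)\in\mathcal B)\le e^{-\varepsilon k+o(k)}\,w_k^{\rm site}.
\]

Finally, suppose $|C_u(o)|=k$ and $C_u(o)\notin\mathcal B$. Then at least $r$ tame centers have $Q_z\subset C_u(o)$. Given $(Y,Z)$, they are marked independently, each with probability at least $\eta$, and each marked one is counted by $V$. By the Chernoff bound, $V<\eta r/2$ has conditional probability at most $e^{-\eta r/8}$. Adding the three bounds proves the lemma. \qed

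\subsection*{Proof of Proposition~\ref{prop:sign}}

Suppose $\theta=\P(|C_u(o)|=\infty)>0$. Let $B=\{0,\ldots,M\}^d$, and let $\partial B$ consist of its sites with some coordinate in $\{0,M\}$. The set $\partial B$ is connected and contains $o$. Let $O$ be the cluster of $o$ inside $B$ after all sites of $\partial B$ are opened. It depends only on the states in $B\setminus\partial B$, and it contains every site of $B$ that lies in an infinite cluster. So $\E|O|\ge\theta|B|$, whence $\P(|O|\ge\theta|B|/2)\ge\theta/2$.

By Markov's inequality, $\sum_{t\in\partial B\cup\N(B)}(1+|Y_t|^2)\le CM^{d-1}$ with probability at least $1-\theta/4$. Suppose both events hold, and condition on $Y$ and the states in $B\setminus\partial B$. By \eqref{eq:pi}, with probability at least $e^{-CM^{d-1}}$ the set $\partial B$ is open and $\N(B)$ is closed, in which case $C_u(o)=O$. Thus
\[
\sum_{j\ge\theta|B|/2}w_j^{\rm site}\ge\frac\theta4\,e^{-CM^{d-1}}
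\]
for all large $M$, which is impossible if $\zeta(u)>0$.

For the second claim, let $\gamma=N(0,bI_p)$. If $|D|=k$, the density of $G_D$ is at most $b^{pk/2}$ times that of $\gamma^{\otimes k}$. By \eqref{eq:basic}, $w_k\le\{\Delta^2b^{p/2}\gamma(\Psi>u)\}^k$. The measure $\gamma$ is absolutely continuous with respect to the law of $G_o$. So the expression in braces is below one when $\P(X_o>u)$ is small enough. \qed

\subsection*{Proof of Theorem~\ref{thm:max}}

Corollary~\ref{cor:tail} gives $\tau_{k+1}/\tau_k\to e^{-\zeta}$, which yields the claims about $k_n$ and $\alpha_n$. Fix $j\in\Z$ and put $k=k_n+j$. Then $|\Lambda_n|\tau_k=\alpha_ne^{-\zeta j}+o(1)$ and $|\Lambda_n|\tau_{2k}\to0$. Let $\Xi_n$ count the sites of $\Lambda_n$ that are roots of clusters with size in $(k,2k]$. We have $\P(M(\Lambda_n)\le k)=\P(\Xi_n=0)+o(1)$.

Fix $m\ge2$; constants may now depend on $m$. The $m$th factorial moment of $\Xi_n$ is the sum, over distinct $x_1,\ldots,x_m\in\Lambda_n$, of the probability $q(x)$ that all $x_i$ are such roots. Call two sites $x',x''$ \emph{linked} if $\|\Cov(G_s,G_t)\|>k^{-3}$ for some $s\in x'+[-2k,2k]^d$ and $t\in x''+[-2k,2k]^d$. The covariance operator of $G$ is bounded, so $\sum_h\|\Cov(G_o,G_h)\|^2<\infty$. Hence each site is linked to at most $Ck^{d+6}$ sites.

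Distinct roots have distinct clusters, whose union belongs to $\mathcal D(\{x_1,\ldots,x_m\},s,k)$ for some $s\in[mk,2mk]$. By \eqref{eq:pack}, uniformly over all tuples,
\[
q(x)\le e^{-m\zeta k+o(k)}=|\Lambda_n|^{-m+o(1)} .
\]
At most $C|\Lambda_n|^{m-1}k^{d+6}$ tuples contain a linked pair, so these contribute $o(1)$.

Now suppose that no pair is linked. Let $D_i$ be connected, with root $x_i$ and size in $(k,2k]$. The sets $\bar D_i$ are disjoint, because $\|\Cov(G_s,G_s)\|\ge1$. Let $\Sigma$ be the covariance of $G$ on their union, and $\Sigma_*$ its block diagonal part. Both matrices have dimension at most $Ck$ and spectrum in $[1,b]$, and $\|\Sigma-\Sigma_*\|\le Ck^{-2}$. Therefore
\[
|\log\varphi_\Sigma(y)-\log\varphi_{\Sigma_*}(y)|\le Ck^{-2}(k+\|y\|^2).
\]
The joint shape event has probability $P(\bigcup_iD_i)$ under the first law and $\prod_iP(D_i)$ under the second. Both are at least $e^{-Ck}$. By \eqref{eq:moment}, the conditional mean of $\|y\|^2$ on this event is at most $Ck$ under either law. Jensen's inequality, applied in both directions, gives
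\[
\Bigl|\log P\Bigl(\bigcup_iD_i\Bigr)-\sum_i\log P(D_i)\Bigr|\le C/k .
\]
Summing over shapes yields $q(x)=(1+o(1))(\tau_k-\tau_{2k})^m$, uniformly over unlinked tuples.

For every $m\ge1$, the $m$th factorial moment of $\Xi_n$ is thus $(\alpha_ne^{-\zeta j})^m+o(1)$. Along any subsequence on which $\alpha_n$ converges, $\Xi_n$ has a Poisson limit by the method of moments. So the differences in \eqref{eq:poisson} and \eqref{eq:gumbel} tend to zero at $k=k_n+j$, for each fixed $j$. Uniformity follows because all terms are monotone in $j$, and $\exp\{-\alpha_ne^{-\zeta j}\}$ tends to $0$ as $j\to-\infty$ and to $1$ as $j\to\infty$, uniformly in large $n$. \qed

\subsection*{Proof of Theorem~\ref{thm:high}}

Constants here do not depend on $u$. Write $\Sigma=\Sigma_{\bar D}$, and let $\one$ be the all-ones vector on $\bar D$, which is feasible for $I_D$. Every feasible $x$ has $\one_D^\top x\ge|D|$. The Cauchy--Schwarz inequality therefore gives
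\begin{equation}\label{eq:ID}
\frac{|D|}{2\|f\|_\infty}\le\frac{|D|^2}{2\,\one_D^\top\Sigma\one_D}\le I_D\le\frac12\one^\top\Sigma^{-1}\one\le C|D| .
\end{equation}

(i) Let $|D|=k$ and let $x^*$ be the minimizer. By convexity, $x^\top\Sigma^{-1}x^*\ge2I_D$ for every feasible $x$. The shape event thus forces the centered Gaussian variable $X_{\bar D}^\top\Sigma^{-1}x^*$, of variance $2I_D$, to be at least $2uI_D$. So $P(D)\le e^{-u^2I_D}$, and \eqref{eq:basic} gives the upper bound.

For the lower bound, note that the shape event contains all points $ux^*+y$ with $0<y_t<1/u$ on $D$ and $-1/u<y_t<0$ on $\N(D)$. These form a cube of volume $u^{-|\bar D|}$. We have $\|\Sigma^{-1}x^*\|^2\le2I_D/a\le Ck$ and $\|y\|^2\le Ck/u^2$. The Gaussian density on the cube is therefore at least $e^{-u^2I_D-Ck}$. Now take $D$ with $I_D=I_k$.

(ii) Let $\Gamma$ be the covariance operator of $X$, and write $D=D_n$. Parseval's identity gives $\|\Gamma\one_D-\kappa\one_D\|^2=o(|D|)$. Hence $\one_D^\top\Sigma\one_D\sim\kappa|D|$. Since $\Gamma$ is bounded and $|\N(D)|=o(|D|)$, also $\|\Sigma\one-\kappa\one\|^2=o(|D|)$. Applying $\Sigma^{-1}$, whose norm is at most $1/a$, gives $\one^\top\Sigma^{-1}\one\sim|D|/\kappa$. The claim follows from \eqref{eq:ID}.

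(iii) By part (i) and Proposition~\ref{prop:pack}, for every $u\ge2$,
\[
u^2\limsup_k\frac{I_k}k-C\le\zeta(u)\le u^2\liminf_k\frac{I_k}k+C\log u .
\]
Dividing by $u^2$ and letting $u\to\infty$ shows that $I_\infty$ exists. The same display gives the expansion of $\zeta(u)$, and \eqref{eq:ID} gives $1/(2\|f\|_\infty)\le I_\infty<\infty$. Since $e^{-Cu^2}\le w_1(u)\le\rho_u\le1$, part (i) also yields
\[
-\frac{\log\P(S_u=k)}{ku^2}=\frac{I_k}k+O\Bigl(\frac{\log u}{u^2}+\frac1k\Bigr),
\]
which proves the joint limit. If $f$ is continuous at $0$, part (ii) applies to growing cubes with $\kappa=f(0)$, so $I_\infty\le1/(2f(0))$. If also $f\le f(0)$, this matches the lower bound. \qed

\subsection*{Proof of Theorem~\ref{thm:unbdd}}

Rescale $X$ and $u$ so that $X=Y+Z$ as in \eqref{eq:YZ}. Then $\pi_1(y)=\Phi(y-u)$ and $P(D)=\E W_D(Y)$. Write $\Cov(Y_o,Y_t)=\int e^{it\cdot\lambda}\mu(d\lambda)$, and put
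\[
m(r)=r^{-d}\sup_{\lambda\in\mathbb T}\mu(\lambda+[-r,r]^d).
\]
If $m$ were bounded along a sequence $r\downarrow0$, covering by small cubes would show that $\mu$ has a bounded density on $\mathbb T$. Hence $m(r)\to\infty$ as $r\downarrow0$.

The function $\chi(s)=-\E\log\Phi(s-1-|u|+Y_o)$ is finite and decreases to zero. Therefore
\[
\varepsilon(A)=\frac1{2\pi}\int_0^{2\pi}\chi(A|\cos\phi|)\,d\phi\to0\qquad\text{as }A\to\infty .
\]

\medskip\noindent\emph{Step 1: an inexpensive plane wave.}
Fix $A\ge1$ and $L\ge2$. For large $N$, choose a multiple $M$ of $L$ such that $B=\{0,\ldots,M\}^d$ satisfies $2N<|B|\le3N$. Put $r=1/(AdM)$. Choose $\lambda\in\mathbb T$ such that $J=\lambda+[-r,r]^d$ has $\mu(J)\ge r^dm(r)/2$. Then $A^2/\mu(J)=o(N)$.

Write $\theta_t=\lambda\cdot t+\phi$ and $O=\{t:\cos\theta_t>0\}$. By averaging over $\phi$, we can choose $\phi$ so that no $\cos\theta_t$ vanishes and
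\begin{equation}\label{eq:chi}
\sum_{t\in B}\chi(A|\cos\theta_t|)\le\varepsilon(A)|B| .
\end{equation}
Replacing $\phi$ by $\phi+\pi$ if necessary, we also have $|O\cap B|>N$. Define
\[
h_t=\frac A{\mu(J)}\int_J\cos(\lambda'\cdot t+\phi)\,\mu(d\lambda').
\]
Then $|h_t|\le A$ everywhere, and $|h_t-A\cos\theta_t|\le1$ on $B$. For finitely supported real $v$, the Cauchy--Schwarz inequality gives $(\sum_tv_th_t)^2\le A^2\mu(J)^{-1}\Var(\sum_tv_tY_t)$. So $h$ is a Cameron--Martin shift of $Y$ with squared norm at most $A^2/\mu(J)$. The Cameron--Martin formula and Jensen's inequality give, for every finite $D$,
\begin{equation}\label{eq:CM}
\log P(D)\ge\E\log W_D(Y+h)-\frac{A^2}{2\mu(J)} .
\end{equation}

\medskip\noindent\emph{Step 2: every component of $O$ is infinite.}
There are linearly independent $s,s'\in\N(o)$ such that $\alpha=\lambda\cdot s$ and $\beta=-\lambda\cdot s'$ are nonnegative with $\alpha+\beta\le\pi$. For nearest neighbors, take $s=\pm e_1$ and $s'=\pm e_2$ with suitable signs. For Moore neighbors, reflect and exchange coordinates so that $0\le\lambda_1\le\lambda_2\le\pi$, and take $s=e_1$ and $s'=e_1-e_2$.

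Let $t\in O$, and reduce $\theta_t$ modulo $2\pi$ to $(-\pi/2,\pi/2)$. If $\theta_t+\alpha<\pi/2$, then $t+s\in O$. Otherwise $\theta_t+\alpha>\pi/2$, so $\theta_t-\beta>-\pi/2$ and $t+s'\in O$. Iterating produces an infinite self-avoiding path in $O$.

\medskip\noindent\emph{Step 3: a shape with exactly $N$ sites.}
Let $B_j=\{0,\ldots,jL\}^d$ and $O_j=(O\cup\mathbb H_L)\cap B_j$. The boundary of $B_j$ lies in $\mathbb H_L$. By Step 2, each site of $O\cap B_j$ is joined to $\mathbb H_L$ within $O_j$, so $O_j$ is connected. Take the largest $j$ with $|O_j|\le N$. Then $j<M/L$ and $N-|O_j|\le|B_{j+1}\setminus B_j|=o(N)$. Put
\[
D=O_j\cup\{-ie_1:1\le i\le N-|O_j|\}\in\mathcal C_N^{\rm site}.
\]

A site of $B_j\setminus\mathbb H_L$ belongs to $D$ exactly when $\cos\theta_t>0$. By the symmetry of $Y_t$, it contributes at most $\chi(A|\cos\theta_t|)$ to $-\E\log W_D(Y+h)$. The other sites of $\bar D$ number at most $CN/L+o(N)$, and each contributes at most $CA^2$ by \eqref{eq:pi}. Since $Nw_N\ge P(D)$, the bounds \eqref{eq:chi} and \eqref{eq:CM} give
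\[
\liminf_{N\to\infty}\frac1N\log w_N\ge-3\varepsilon(A)-\frac{CA^2}L .
\]
Let $L\to\infty$ and then $A\to\infty$. As $w_N\le1$, the theorem follows from \eqref{eq:CG}. \qed

\begin{thebibliography}{99}

\bibitem{ADS}
Aizenman, M., Delyon, F. and Souillard, B. (1980). Lower bounds on the cluster size distribution. \emph{J. Stat. Phys.}, \textbf{23}, 267--280.

\bibitem{AGKW}
Aizenman, M., Germinet, F., Klein, A. and Warzel, S. (2009). On Bernoulli decompositions for random variables, concentration bounds, and spectral localization. \emph{Probab. Theory Related Fields}, \textbf{143}, 219--238.

\bibitem{CG}
Cheng, D. and Ginos, J. (2026). Cluster size distributions of discrete random fields. arXiv:2601.14586.

\bibitem{FFM}
Feldheim, N. D., Feldheim, O. N. and Mukherjee, S. (2021). Persistence and ball exponents for Gaussian stationary processes. arXiv:2112.04820.

\bibitem{Friston}
Friston, K. J., Worsley, K. J., Frackowiak, R. S., Mazziotta, J. C. and Evans, A. C. (1994). Assessing the significance of focal activations using their spatial extent. \emph{Human Brain Mapping}, \textbf{1}, 210--220.

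\bibitem{HK}
van der Hofstad, R. and Kager, W. (2008). Pattern theorems, ratio limit theorems and Gumbel maximal clusters for random fields. \emph{J. Stat. Phys.}, \textbf{130}, 503--522. arXiv:0705.4534.

\bibitem{HR}
van der Hofstad, R. and Redig, F. (2006). Maximal clusters in non-critical percolation and related models. \emph{J. Stat. Phys.}, \textbf{122}, 671--703.

\bibitem{Kesten}
Kesten, H. (1963). On the number of self-avoiding walks. \emph{J. Math. Phys.}, \textbf{4}, 960--969.

\bibitem{KS}
Kunz, H. and Souillard, B. (1978). Essential singularity in percolation problems and asymptotic behavior of cluster size distribution. \emph{J. Stat. Phys.}, \textbf{19}, 77--106.

\bibitem{Madras}
Madras, N. (1999). A pattern theorem for lattice clusters. \emph{Ann. Comb.}, \textbf{3}, 357--384.

\bibitem{MS}
Muirhead, S. and Severo, F. (2022). Percolation of strongly correlated Gaussian fields I. Decay of subcritical connection probabilities. arXiv:2206.10723.

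\bibitem{Ratio}
\emph{On the ratio limit theorem for lattice clusters} (2026). Preprint, arXiv:2612.09165.

\end{thebibliography}
\end{document}
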